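# How Many Arrows Can a Sparse DAG Reverse? Controlling the False Discovery Rate without Edge-Specific P-Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PC-p algorithm controls the false discovery rate (FDR) of a causal graph by attaching a p-value to every edge, under the assumption that its tests make no Type II errors. We replace this assumption by a bound $D$ on the in-degree of the true graph. In broad classes of graphs, no arrow then has an informative p-value. We show that the FDR across the arrows can nevertheless be controlled, and we determine the attainable level. If a directed acyclic graph (DAG) on $p$ variables has no short cycles, then any DAG of in-degree at most $D$ that explains its dependencies reverses at most $(\frac12\log_2 D+3)p$ of its arrows. The constant $\frac12$ is optimal. For a random DAG with expected degree $d$, the smallest attainable FDR level has order $1/d+(D/p)^2$. We also give a finite-sample procedure that achieves the first bound in polynomial time for fixed $D$.

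## 1 Introduction

Investigators who run the PC algorithm (Spirtes et al., 2000) usually care most about the arrows in its output, since an arrow says which variable is the cause. They also need to know how many of these arrows are wrong. Early methods controlled the FDR of the adjacencies alone (Li and Wang, 2009). Strobl, Spirtes and Visweswaran (2016) extended control to the whole completed partially directed acyclic graph (CPDAG). Their algorithm, PC-p, bounds a p-value for each edge and passes the bounds to a multiple testing procedure.

The guarantee of PC-p assumes a zero Type II error rate. This matters because edges too weak to detect can reverse a strong arrow (Robins et al., 2003; Kelly and Mayo-Wilson, 2010). One might conclude that FDR control must fail once the individual p-values do. We ask whether this is so: *can the FDR of the arrows be controlled when no arrow has a p-value, and at what level?*

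Several groups have dealt with weak edges in other ways. One class of methods strengthens the faithfulness assumption so that orientations become reliable (Kalisch and Bühlmann, 2007; Spirtes and Zhang, 2014). A second class changes the definition of an error. Jahn et al. (2026) control the error measure of Taeb et al. (2024) under a weak faithfulness condition. That measure is zero whenever the true graph explains all dependencies of the estimate, which can happen even if every estimated arrow points the wrong way (Theorem 5). A third class returns confidence sets of orderings or graphs (Wang et al., 2023; Kang et al., 2026), but does not bound how many arrows the sparse members of such a set can reverse.

The graphical side of our question has also been studied. Matzkevich and Abramson (1993) and Chickering (2002) describe the graphs that explain the dependencies of a given DAG. Those with the fewest edges preserve all arrows of the CPDAG (Raskutti and Uhler, 2018), and Zhao (2026) classifies the consequences of one weak edge. We know of no earlier bound on the number of reversals when there can be far more weak edges than strong ones.

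In this paper, we prove sharp bounds of this kind. Section 3 shows that the attainable FDR level equals the largest fraction of arrows that can be reversed *simultaneously*. Section 4 bounds this fraction for graphs without short cycles, with the optimal leading constant. Section 5 determines its order for random DAGs, where it vanishes as soon as $d\to\infty$ and $D=o(p)$. Section 6 gives an algorithm that can be run on the output of PC or PC-p.

## 2 Preliminaries

### 2.1 Causal Graphs

All DAGs have a vertex set $V$ of size $p$, and $[t]=\{1,\dots,t\}$. An *arrow* $x\to y$ has *tail* $x$ and *head* $y$. We identify a graph with its set of arrows. For $D\ge1$, let $\mathcal G_D$ be the set of DAGs with in-degree at most $D$. We write $A(G)$ for the set of arrows in the CPDAG of $G$. It contains every arrow of an unshielded v-structure.

An interior vertex of a path is a *collider* if both of its arrows on the path point into it, and a *non-collider* otherwise. A path *d-connects* its endpoints given $S$ if no non-collider is in $S$ and every collider has a descendant, possibly itself, in $S$.

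The *girth* is the length of the shortest cycle, ignoring directions. If the girth exceeds $2L$, then every non-backtracking walk of length at most $L$ is a path, and it is the only such walk between its endpoints. We call this *uniqueness of short paths*.

We write $G\preceq H$ if every d-separation in $H$ holds in $G$. Each arrow of $G$ is then either present or reversed in $H$. We use three standard facts (Pearl, 1988; Shachter, 1986; Chickering, 2002).

- **(F1)** Number $V$ by a topological order of $H$. If $u<v$ and $\mathrm{Pa}_H(v)\subseteq S\subseteq[v-1]\setminus\{u\}$, then $S$ d-separates $u$ and $v$ in $H$.
- **(F2)** Number $V$ arbitrarily. Let $H$ contain $u\to v$ exactly when $u<v$ and $u,v$ are d-connected in $G$ given $[v-1]\setminus\{u\}$. Then $G\preceq H$.
- **(F3)** Let $a\to b$ join consecutive vertices of a topological order of $G$, and let $W=(\mathrm{Pa}_G(a)\cup\mathrm{Pa}_G(b))\setminus\{a\}$. Give $b$ the parents $W$ and $a$ the parents $W\cup\{b\}$. The resulting DAG $H$ satisfies $G\preceq H$.

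### 2.2 Hypothesis Testing

A *model* is a pair $(H,P)$, where $H\in\mathcal G_D$ is the true DAG and $P$ is a nonsingular Gaussian distribution that is Markov to $H$. We observe $n$ independent samples from $P$. Let $\pi_{uv|S}$ be the p-value of the exact $t$-test of $u\perp\!\!\!\perp v\mid S$, set to 1 if $n$ is too small for the test.

We call $P$ *faithful* to $G$ if its conditional independencies are exactly the d-separations of $G$. Faithful distributions are dense among the Markov ones (Spirtes et al., 2000). For fixed $n$, the law of the sample is continuous in total variation. Hence an error bound that holds for all faithful models holds for all models, and assuming faithfulness does not avoid any lower bound below.

### 2.3 False Discovery Rate

A procedure returns a set $R$ of arrows. It *controls the FDR at level $q$* if
$$\mathbb E\left[\frac{|R\setminus H|}{\max\{|R|,1\}}\right]\le q$$
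for every model $(H,P)$ and every $n$. A reversed arrow thus counts as a false discovery.

Returning nothing controls the FDR trivially. We therefore call $q$ *attainable at* $G\in\mathcal G_D$ if some procedure controls the FDR at level $q$ and, under every distribution faithful to $G$, returns $A(G)$ with probability tending to 1 as $n\to\infty$.

## 3 From Single Arrows to Sets of Arrows

### 3.1 Single Arrows

Consider the edge-specific hypothesis test
$$H_0:\ a\to b\text{ is absent},\qquad H_1:\ a\to b\text{ is present}.\tag{1}$$
The argument of Robins et al. (2003) survives a bound on the in-degree.

**Proposition 1.** *Let $P$ be faithful to $G\in\mathcal G_D$. Suppose that every vertex of $G$ is a source or a sink, or that $G$ has maximum degree $\Delta$ with $\Delta^2\le D$. For every arrow $a\to b$ of $G$ and every $n$, any level $\alpha$ test of (1) rejects with probability at most $\alpha$ under $P$.*

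*Proof.* It suffices to find $H\in\mathcal G_D$ that contains $b\to a$ and satisfies $G\preceq H$, because $(H,P)$ is then a null model.

In the first case, list the sources with $a$ last, list the sinks with $b$ first, and apply (F3). The maximum in-degree does not increase.

In the second case, move $a$ forward in a topological order until it passes $b$, applying (F3) whenever it passes a child. Every modified parent set lies within the set of parents, children and other parents of children of $a$ in $G$. This set has at most $\Delta^2$ members. ∎

### 3.2 Sets of Arrows

The graph $H$ in this proof depends on the arrow, whereas the FDR is measured against a single true graph. For $G\in\mathcal G_D$ with $A(G)\neq\emptyset$, we therefore define
$$q^*(G,D)=\max_{H\in\mathcal G_D:\ G\preceq H}\frac{|A(G)\setminus H|}{|A(G)|}.$$
The positive half of the next result maximizes the false discovery proportion over a confidence set, as in Genovese and Wasserman (2006).

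**Proposition 2.** *If $q$ is attainable at $G$, then $q\ge q^*(G,D)$. Conversely, a single procedure attains $q$ at every $G$ with $q^*(G,D)<q$.*

*Proof.* Let $P$ be faithful to $G$ and let $H$ achieve the maximum. In the model $(H,P)$, a procedure that returns $A(G)$ with probability tending to 1 has FDR tending to $q^*(G,D)$. This proves the first claim.

For the second, test all statements $u\perp\!\!\!\perp v\mid S$ with a Bonferroni correction at overall level $q/n$. Let $\mathcal C$ consist of the DAGs in $\mathcal G_D$ that entail no rejected statement. Let $R$ be the arrows found by PC using these tests. Return $R$ if $|R\setminus H|\le(q-q/n)|R|$ for all $H\in\mathcal C$, and return nothing otherwise.

The true DAG lies in $\mathcal C$ with probability at least $1-q/n$, so the FDR is at most $q$. Under a distribution faithful to $G$, all tests are correct with probability tending to 1. In that event $R=A(G)$ and $\mathcal C=\{H\in\mathcal G_D:G\preceq H\}$, so $R$ is returned for large $n$. ∎

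For example, take a projective plane with $N$ points, $N$ lines and $k$ points per line. Let $G$ have an arrow from each point to each line through it, and let $D=k$. If $H$ reverses $a\to c$, then (F1) forces $a$ to be adjacent in $H$ to the other $k-1$ points of the line $c$. The points span at most $kN$ adjacencies of $H$, and each is forced by at most two reversed arrows. Since $|A(G)|=kN$, we get $q^*\le2/(k-1)$.

The plane of order 23 thus gives a DAG with 1,106 variables and 13,272 arrows. By Proposition 1, none of the arrows has an informative p-value at any sample size. All of them can nonetheless be reported at FDR level 0.09.

This count is useless once $D$ reaches order $k^2$. We next show that longer paths permit a value of $D$ that is exponential in the degree.

## 4 Upper Bounds on the Number of Reversed Arrows

### 4.1 Open Paths

Fix $H\in\mathcal G_D$ and number $V$ by a topological order of $H$. Let $R$ be a set of arrows, with at most one on each pair of vertices. A path in $R$ from $v$ to $u<v$ is *$L$-open* if:

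1. it has at most $L$ arrows;
2. every non-collider exceeds $v$;
3. from every collider, a directed path in $R$ of length at most $L$, possibly zero, leads into $[v-1]\setminus\{u\}$.

Our bounds need only the following condition:
$$\text{if an $L$-open path runs from $v$ to $u$, then } u\in\mathrm{Pa}_H(v).\tag{$O_L$}$$
By (F1), condition $(O_L)$ holds for every $L$ when $R\subseteq G\preceq H$. Applying it to single arrows shows that
$$R\setminus H=F:=\{x\to y\in R:\ x>y\}.$$
Given a total order on the arrows, we call a walk *increasing* if its arrows strictly increase in that order. Such a walk never backtracks.

### 4.2 Zigzag Bound

Our first bound covers every girth. It uses the counting of increasing walks due to Graham and Kleitman (1973), in the swapping form attributed to Friedgut.

**Theorem 3.** *If $R$ has girth greater than $2L$ and satisfies $(O_L)$, then*
$$|R\setminus H|\le(L+\tfrac12)D^{1/L}p.$$

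*Proof.* Form a bipartite graph with a tail copy and a head copy of each vertex, and one edge for each arrow of $F$. Order the arrows $x\to y$ by $x-y$, breaking ties arbitrarily. A *zigzag* is an increasing walk of length $L$ in this graph that ends at a head copy.

Consecutive arrows of a zigzag share a tail or a head, so their intervals $[y,x]$ are nested. All of these intervals therefore contain the starting vertex $v$. The zigzag is a path in $R$ by uniqueness of short paths. Its tails other than $v$ exceed $v$, and its heads other than $v$ precede $v$. The path is thus $L$-open and ends in $\mathrm{Pa}_H(v)$. Distinct zigzags from $v$ have distinct ends, so there are at most $Dp$ zigzags.

Keep each edge independently with probability $z=D^{-1/L}$, and delete an edge from every surviving zigzag. The expected number of remaining edges is at least $z|F|-p$.

Now put a token on each of the $2p$ copies. Go through the remaining edges in increasing order, each time swapping the two tokens at the ends of the edge. Every token follows an increasing walk. The $p$ tokens that finish at head copies take at most $L-1$ steps each, and the others take at most $L$. Each edge accounts for two steps, so at most $(L-\frac12)p$ edges remain. Hence $z|F|-p\le(L-\frac12)p$. ∎

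For $D\ge2$, the choice $L=\lceil\ln D\rceil$ gives at most $e(\ln D+\frac32)p$ reversed arrows at girth of order $\log D$.

### 4.3 Product Bound

The optimal constant requires us to avoid splitting each vertex in two. We do this by using the descendants of colliders.

**Theorem 4.** *Let $L\ge(D+2)^2$. If $R$ has girth greater than $2L$ and satisfies $(O_L)$, then*
$$|R\setminus H|\le\left(\tfrac12\log_2D+3\right)p.$$

*Proof.* The proof has four steps.

**Step 1: removing long directed paths.** Let the *height* of a vertex be the length of the longest directed path in $F$ that starts there. Choose $r\in\{0,\dots,D-1\}$ so that at most $p/D$ vertices have height congruent to $r$ modulo $D$. Call these vertices *anchors*, and call a vertex *high* if its height exceeds $r$. From each high $y$, fix a directed path of length at most $D-1$ to an anchor $\sigma(y)$. One is obtained by lowering the height by one at each step.

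We claim that at most $2p$ arrows of $F$ have a high head. For each $x$ with a high child, choose a high child $y^*$ that minimizes $\sigma(y^*)$, and set aside $x\to y^*$. This accounts for at most $p$ arrows.

Consider any other arrow $x\to y$ with $y$ high, and let $v=\sigma(y)$. Walk backward from $v$ to $y$ and on to $x$. Then walk forward through $y^*$ toward $\sigma(y^*)\le v$, stopping at the first vertex $u\le v$. This walk does not backtrack and has length at most $2D$, so it is a path and $u<v$. It has no colliders, and its interior vertices exceed $v$. Hence $u\in\mathrm{Pa}_H(v)$.

The pair $(v,u)$ determines the path. The path determines $x$, its largest vertex, and $y$, the vertex before $x$. Each anchor therefore accounts for at most $D$ arrows, which proves the claim.

Let $F'$ be the remaining arrows of $F$. Its directed paths have length at most $r+1\le D$.

**Step 2: ordering the arrows.** Let $e(y)$ be the smallest descendant of $y$ in $F'$, including $y$ itself. Assign the interval $[e(y),x]$ to the arrow $x\to y$. Order $F'$ by interval length, breaking ties arbitrarily.

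Fix a vertex $w$. The intervals of the arrows out of $w$ share their right endpoint and lie in $[e(w),w]$. The intervals of the arrows into $w$ share their left endpoint and strictly contain $[e(w),w]$. All intervals at $w$ are therefore nested.

Call a step *forward* if it goes from tail to head. Every increasing walk from $v$ has two properties:

- (a) all of its intervals contain $v$;
- (b) it has no two consecutive forward steps.

Call an increasing walk *good* if it ends with a forward step.

**Step 3: at most $D$ good walks start at any vertex $v$.** Suppose otherwise, and take $D+1$ shortest good walks from $v$. Every forward step ends a good prefix, so each chosen walk has at most $D+1$ forward steps. A run of backward steps has length at most $D$. Each chosen walk thus has length at most $(D+1)^2$.

Let $w$ be the last vertex of a chosen walk. By (a), $e(w)\le v$. Extend the walk along a directed path toward $e(w)$, stopping at the first vertex $u\le v$. No extension is made if $w\le v$. The result does not backtrack and has length at most $(D+1)^2+D\le L$. It is therefore a path, and $u<v$.

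We check that this path is $L$-open. A non-collider is either a tail on the good walk or a vertex of the extension before $u$. In both cases it exceeds $v$.

A collider $c$ is a head on the good walk, so $e(c)\le v$, and a directed path of length at most $D$ leads from $c$ to $e(c)$. The unique short paths from $c$ to $u$ and to $v$ both begin with a backward step, so $e(c)\notin\{u,v\}$. The path is thus $L$-open, and $u\in\mathrm{Pa}_H(v)$.

By (b), we recover the good walk by cutting the path after the first step of its final run of forward steps. The $D+1$ walks therefore give distinct paths, and hence $D+1$ distinct parents of $v$. This is a contradiction.

**Step 4: counting good walks.** Insert the arrows of $F'$ one at a time in decreasing order. Let $a_v$ count the good walks from $v$ that use only inserted arrows. A new arrow $x\to y$ can only be the first step of an increasing walk, so the only update is
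$$(a_x,a_y)\ \longmapsto\ (a_x+a_y+1,\ a_x+a_y).$$
The product $\Phi=\prod_v\max\{a_v,1\}$ starts at 1 and never decreases. If $a_x,a_y\ge1$, it grows by a factor of at least $(a_x+a_y)^2/(a_xa_y)\ge4$. Otherwise a zero count becomes positive, which happens at most $p$ times. Step 3 now gives
$$4^{|F'|-p}\le\Phi\le D^p.$$
Thus $|F'|\le p+\frac12p\log_2D$, and Step 1 adds at most $2p$ arrows. ∎

The potential in Step 4 is in the spirit of Morgenstern's (1973) lower bound for linear circuits.

### 4.4 Sharpness of the Bound

One may wonder whether any dependence on $D$ is needed when the girth is very large. It is needed, with exactly this constant.

**Theorem 5.** *Let $k\ge2$ and $D\ge k2^k$. For every $g$ and $\varepsilon>0$, there are DAGs $G\preceq H$ in $\mathcal G_D$ such that $G$ has girth greater than $g$, $A(G)=G$, $|G|\ge(k/2-\varepsilon)p$, and $H$ reverses every arrow of $G$.*

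*Proof.* Take a $k$-regular bipartite graph of girth greater than $g$ with sides $X$ and $Y$ (Erdős and Sachs, 1963). Split it into perfect matchings $M_1,\dots,M_k$. Let $G$ have sources $X\times[N+3^k]$ and sinks $Y\times[N]$, and call the second coordinate the *level*. For $xy\in M_j$ and $i\in[N]$, include the arrow
$$(x,i+3^j)\to(y,i),$$
and call $j$ its *scale*.

The arrows at a vertex have distinct scales. A cycle of $G$ therefore projects to a closed non-backtracking walk, so $G$ has girth greater than $g$. Every sink has $k$ non-adjacent parents, so $A(G)=G$. Finally, $|G|/p=kN/(2N+3^k)\ge k/2-\varepsilon$ for large $N$.

Number the vertices by increasing level and define $H$ by (F2). Then $H$ reverses every arrow, and it remains to bound its in-degree.

Let $v$ have level $z$. Each parent $u$ of $v$ in $H$ is the end of a path in $G$ from $v$ that is d-connecting given $[v-1]\setminus\{u\}$. The interior sources of this path have level at least $z$, and its interior sinks have level at most $z$.

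Drop the last step of the path. Let $j_t$ be the scale of step $t$, and let $\delta_t$ be the distance between $z$ and the level reached after step $t$. Then $\delta_0=0$ and $\delta_{t-1}+\delta_t=3^{j_t}$.

We show by induction that $\delta_t\ge\frac23 3^{j_t}$ and that the scales increase. The inequality is clear for $t=1$. If it holds for $t$, then $3^{j_{t+1}}\ge\delta_t>3^{j_t-1}$. Since $j_{t+1}\ne j_t$, we get $j_{t+1}>j_t$, and so
$$\delta_{t+1}\ge3^{j_{t+1}}-3^{j_t}\ge\tfrac23 3^{j_{t+1}}.$$
The shortened path is thus determined by its set of scales. There are at most $2^k$ such sets and $k$ last steps, so $|\mathrm{Pa}_H(v)|\le k2^k$. ∎

We can now say how many arrows per variable are needed for FDR control.

**Corollary 6.** *Fix $q\in(0,1)$ and consider DAGs in $\mathcal G_D$ of girth greater than $2(D+2)^2$. Level $q$ is attainable whenever*
$$\frac{|A(G)|}{p}>\frac{\log_2D+6}{2q}.$$
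*As $D\to\infty$, it is unattainable at some such DAGs with $|A(G)|/p\ge(1-o(1))\log_2D/(2q)$.*

*Proof.* The first claim follows from Theorem 4 and Proposition 2.

For the second, take the DAG of Theorem 5 with $\varepsilon=1$ and the largest admissible $k$, so that $k\sim\log_2D$. Also take a $D$-regular bipartite graph of large girth, directed from one side to the other. Form a disjoint union of copies of the two in which the first kind carries a fraction $q'\in(q,q+1/D)$ of the arrows. Then $q^*\ge q'>q$, and
$$\frac{p}{|A(G)|}\le\frac{q'}{k/2-1}+\frac2D=(1+o(1))\frac{2q}{\log_2D}.\qquad∎$$

## 5 Random DAGs

The graphs of Theorem 5 are carefully layered, and typical graphs are much harder to reverse. Let $G$ be the DAG on $[p]$ that contains each arrow $i\to j$ with $i<j$ independently with probability $\rho=d/p$. In this section, vertex labels refer to the order of $G$ rather than that of $H$.

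**Theorem 7.** *There are absolute constants $c,C>0$ with the following property. Let $d=d(p)$ and $D=D(p)$ satisfy $256\le d\le p/2$ and $1\le D<p$. With probability tending to 1 as $p\to\infty$, if $D$ is at least twice the maximum in-degree of $G$, then*
$$c\left(\frac1d+\frac{D^2}{p^2}\right)\le q^*(G,D)\le C\left(\frac1d+\frac{D^2}{p^2}\right).$$

Raising $D$ as far as $p/\sqrt d$ therefore costs only a constant factor. We prove the upper bound here and the lower bound in the Appendix. We need two lemmas.

**Lemma 8.** *Let $G\preceq H\in\mathcal G_D$, and let $O$ be an initial segment of a topological order of $H$. Let $\Gamma$ be a nonempty connected set of arrows of $G$, all directed from $V\setminus O$ into $O$. At most $D+1$ vertices of $O$ belong to $\Gamma$ or are parents in $G$ of a vertex of $\Gamma$.*

*Proof.* Let $U$ be the set of these vertices. Let $v$ be its last member in the order of $H$, and let $W\subseteq O$ consist of $v$ and its predecessors. Every vertex of $\Gamma$ is in $W$ or is a parent of a member of $W$ in $G$.

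In the moral graph of the ancestors of $W$ in $G$, the tails of $\Gamma$ induce a connected subgraph, and every member of $U$ is adjacent to a tail. The tails lie outside $W$. By the moralization criterion (Lauritzen et al., 1990), each $u\in U\setminus\{v\}$ is d-connected to $v$ given $W\setminus\{u,v\}$. Then (F1) gives $u\in\mathrm{Pa}_H(v)$. ∎

**Lemma 9.** *Consider a bipartite graph with nonempty sides $X,Y$. Either some component contains more than half of each side, or there are $X'\subseteq X$ and $Y'\subseteq Y$, each at least a quarter of its side, with no edges between them.*

*Proof.* Suppose that the first alternative fails. If a component contains more than half of $Y$, call it $W$. Otherwise some union of components contains between a quarter and three quarters of $Y$. Let $W$ be this union or its complement, whichever contains at most half of $X$. In both cases take $X'=X\setminus W$ and $Y'=Y\cap W$. ∎

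*Proof of the upper bound in Theorem 7.* Let $b$ be an even integer with $1200\le\rho b\le1201$. Consider any $H\in\mathcal G_D$ with $G\preceq H$. Cut a topological order of $H$ into consecutive blocks $Z_1,Z_2,\dots$ of size $b$, the last possibly smaller. Let $f(v)$ be the index of the block containing $v$, and let $\delta_v=|f(v)-\lceil v/b\rceil|$.

For $kb<p$, put
$$O_k=Z_1\cup\dots\cup Z_k,\qquad S_k=[kb]\setminus O_k,\qquad T_k=O_{k-1}\setminus[kb],\qquad s_k=|S_k|.$$
Let $U_k^-$ and $U_k^+$ be the lower and upper halves of $O_{k-1}$ by label. The four sets $S_k,T_k,U_k^-,U_k^+$ are determined by $f$ and are disjoint from $Z_k$. Each has at least $(s_k-b)/2$ members, because $|O_k\setminus[kb]|=s_k\le kb$.

Let $M=\sum_ks_k=\frac12\sum_v\delta_v$. For every integer $x\ge0$, the number of functions $f$ with $M\le x$ is at most
$$2^p\binom{2x+p}{p}\le4^{x+p}.\tag{2}$$

**Step 1: displacement forces missing edges.** Call $k$ *active* if $s_k>b$ and $(k-1)b\ge8D$. In that case $|U_k^\pm|\ge2(D+1)$. We claim that, for active $k$, there are $Y_k\in\{S_k,T_k,U_k^-,U_k^+\}$ and subsets $Z_k'\subseteq Z_k$, $Y_k'\subseteq Y_k$ such that
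$$|Z_k'|\ge b/12,\qquad|Y_k'|\ge|Y_k|/4,\qquad\text{no edge of $G$ joins $Z_k'$ to $Y_k'$}.\tag{3}$$

Sort the vertices $j\in Z_k$ into three classes:

1. $j<\min U_k^+$;
2. $j>\min U_k^+$ and $j\le kb$;
3. $j>\min U_k^+$ and $j>kb$.

Let $X$ be the largest class, so that $|X|\ge b/3$.

If $X$ is class 1, all edges between $X$ and $U_k^+$ point into $O_{k-1}$. By Lemma 8, no component of this bipartite graph contains more than half of $U_k^+$. Lemma 9 gives (3).

If $X$ is class 2, consider the edges between $X$ and $T_k$, which point into $O_{k-1}$. If $X$ is class 3, consider those between $S_k$ and $X$, which point into $O_k$. In either case Lemma 9 gives (3), unless a component contains a set $Z_k'\subseteq X$ of more than $b/6$ vertices. Lemma 8 then shows that at most $D+1$ vertices of $U_k^-$ are parents of members of $Z_k'$. The others have no edge to $Z_k'$, since all labels in $U_k^-$ are smaller than those in $X$. This gives (3) with $Y_k=U_k^-$.

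**Step 2: the displacement is small.** Let $N=\sum_{k\text{ active}}|Y_k|$. Since $s_k-b\le(k-1)b$ for every $k$,
$$M\le p+2N+64D^2/b.$$
Suppose that $M\ge2p+128D^2/b$. Then $N\ge M/4\ge p/2$.

Fix the value of $N$. By (2), there are at most $4^{4N+p}$ choices of $f$. There are at most $2^p$ choices of the sets $Y_k$, at most $2^p$ of the $Z_k'$, and at most $2^N$ of the $Y_k'$. The total is at most $2^{9N+4p}\le2^{17N}$.

A pair of vertices occurs in (3) for at most two values of $k$. Each choice therefore specifies at least $bN/96$ missing edges, an event of probability at most $e^{-\rho bN/96}\le e^{-12.5N}$. The sum of $2^{17N}e^{-12.5N}$ over $N\ge p/2$ tends to zero. With probability tending to 1, every $H$ thus has
$$M\le x:=\lceil2p+128D^2/b\rceil.$$

**Step 3: small displacement reverses few arrows.** A reversed arrow $i\to j$ has $i<j$ and $f(i)\ge f(j)$. For any such pair,
$$0\le\lceil j/b\rceil-\lceil i/b\rceil\le2\max\{\delta_i,\delta_j\}.$$
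Charge each pair to its endpoint with the larger $\delta$. There are then at most $\sum_v(4\delta_v+1)b\le9bx$ such pairs.

For fixed $f$, the number of arrows on these pairs is binomial with mean at most $11000x$. By the Chernoff bound, it exceeds $66000x$ with probability at most $2^{-66000x}$. By (2), there are at most $16^x$ functions $f$ to consider. Hence every $H$ reverses $O(x)=O(p+\rho D^2)$ arrows with probability tending to 1. Lemma 11 in the Appendix gives $|A(G)|\ge\rho p^2/4$, and the bound follows. ∎

## 6 An Algorithm with Path-Specific P-Values

The procedure of Proposition 2 searches over all DAGs. The bounds of Section 4 avoid this search, because $(O_L)$ involves only short paths.

Let $\gamma$ be a path in $R$ between $u$ and $v$ with at most $L$ arrows. A set $S\subseteq V\setminus\{u,v\}$ *activates* $\gamma$ if it contains no non-collider of $\gamma$, and every collider has a directed path in $R$ of length at most $L$ into $S$. Define
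$$\pi_\gamma=\max\{\pi_{uv|S}:\ S\text{ activates }\gamma,\ |S|\le D+L\},$$
where an empty maximum is 0. This extends the intersection bound that PC-p uses for v-structures to longer paths. We do not restrict $S$ to estimated neighbors, since weak neighbors may have been missed.

Let $B=\frac12\log_2D+3$ if $L\ge(D+2)^2$, and let $B=(L+\frac12)D^{1/L}$ otherwise.

> **Algorithm 1.** *Input:* data, candidate arrows $R$, integers $D$ and $L$, and levels $0<\alpha<q$.
>
> 1. While $R$ has a cycle of length at most $2L$, delete an arrow of that cycle. Opposite arrows count as a cycle.
> 2. While some path $\gamma$ with at most $L$ arrows has $\pi_\gamma>\alpha/p^{L+1}$, delete an arrow of $\gamma$.
> 3. Return $R$ if $Bp\le(q-\alpha)|R|$. Otherwise return nothing.

The algorithm performs $p^{O(D+L)}$ tests and graph operations. The candidates may come from any method applied to the same data.

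**Theorem 10.** *For every model and every $n$, with probability at least $1-\alpha$, the set left after step 2 contains at most $Bp$ false arrows. Algorithm 1 therefore controls the FDR at level $q$.*

*Proof.* Number $V$ by a topological order of the true DAG $H$. Consider the statements
$$u\perp\!\!\!\perp v\mid\mathrm{Pa}_H(v)\cup W,$$
where $u<v$, $u\notin\mathrm{Pa}_H(v)$, $W\subseteq[v-1]\setminus\{u\}$ and $|W|\le L-1$. They are true by (F1). There are at most $p^{L+1}$ of them, and the list does not depend on the data. With probability at least $1-\alpha$, all of their p-values exceed $\alpha/p^{L+1}$.

In this event, let $\gamma$ be an $L$-open path from $v$ to $u$ after step 2. Let $W$ contain the ends of the directed paths from its colliders. If $u\notin\mathrm{Pa}_H(v)$, then $\mathrm{Pa}_H(v)\cup W$ activates $\gamma$, and step 2 would not have stopped. Hence $(O_L)$ holds, and Theorem 3 or 4 applies. The FDR is at most $(q-\alpha)+\alpha$. ∎

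This proof uses only the validity of the p-values $\pi_{uv|S}$, so Type II errors affect only the power. Suppose that $P$ is faithful to $G$, that the candidates are $A(G)$, that their girth exceeds $2L$, and that $Bp\le(q-\alpha)|A(G)|$. Every statement tested in step 2 is then false, so Algorithm 1 returns all of $A(G)$ with probability tending to 1.

## 7 Conclusion

FDR control for causal directions does not require edge-specific p-values. Weak edges may be able to reverse any one arrow, but a sparse graph cannot contain enough of them to reverse many arrows at once. Without short cycles, the critical number of arrows per variable is $(1+o(1))\log_2D/(2q)$. In a random DAG, the attainable level has order $1/d+(D/p)^2$.

The guarantee concerns the reported set as a whole and certifies no individual arrow. It also assumes that there are no latent variables. Large girth combined with large degree requires very many variables, and the constants in Theorem 7 are large. We have not evaluated Algorithm 1 experimentally, and we do not know whether the rate in Theorem 7 can be attained in polynomial time.

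## Appendix: The Lower Bound for Random DAGs

**Lemma 11.** *Let $t\le p$, $t\to\infty$ and $16/t\le\rho\le1/2$. With probability tending to 1, between $\rho t^2/4$ and $\rho t^2$ arrows of $A(G)$ lie within $[t]$.*

*Proof.* The set $[t]$ spans $(\frac12+o(1))\rho t^2$ edges with probability tending to 1. The undirected edges of a CPDAG form a chordal graph (Andersson et al., 1997). At most $(\omega-1)t$ of them therefore lie within $[t]$, where $\omega$ is the clique number of the skeleton on $[t]$.

If $\rho\le t^{-0.9}$, a first moment bound gives $\omega\le3$ with probability tending to 1. Otherwise it gives $\omega\le3\log_2t=o(\rho t)$. In both cases $(\omega-1)t\le\rho t^2/8$ for large $t$. ∎

*Proof of the lower bound in Theorem 7.* By Lemma 11, $|A(G)|\le\rho p^2$. We give a construction for each term.

Suppose first that $D^2/p^2\ge1/d$, and put $t=D+1$. Then $t\ge\sqrt p$ and $\rho t\ge\sqrt d\ge16$. Add arrows to make $[t]$ complete, and then reverse all arrows within $[t]$. The reversal preserves acyclicity, the skeleton and the unshielded v-structures. The result $H$ thus satisfies $G\preceq H\in\mathcal G_D$, and Lemma 11 gives $q^*\ge D^2/(4p^2)$.

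It remains to show that $q^*\ge c/d$. Divide the upper half of $[p]$ into intervals of $\beta=\lfloor1/\rho\rfloor\ge2$ labels, discarding the remainder. The intervals cover at least $p/3$ labels. Call an arrow *isolated* if its ends lie in one interval and have no other neighbor in that interval. The expected number of isolated arrows in an interval is
$$\binom\beta2\rho(1-\rho)^{2\beta-4}\ge\frac\beta2\cdot\frac13\cdot\frac1{16}.$$
Changing one pair changes the total by at most 2, so the Efron–Stein inequality bounds its variance by $2p$. Hence there are at least $p/300$ isolated arrows with probability tending to 1.

Condition on the graph on the upper half. For each isolated arrow $i\to j$, some vertex of the lower half is adjacent to $j$ but not to $i$ with probability at least $1-(1-\rho/2)^{\lfloor p/2\rfloor}\ge1/2$. These events are independent. With probability tending to 1, at least $p/700$ isolated arrows therefore lie in unshielded v-structures.

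Within each interval, list the isolated arrows first, with their ends consecutive. This gives a topological order of $G$, and we apply (F3) to each isolated arrow. Each parent set changes at most once, so the maximum in-degree at most doubles. Thus $q^*\ge1/(700d)$. ∎
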